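\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Shamir's Secret Sharing Tolerates Statistical Leakage of Order $(t/N)\log(N/t)$ per Share}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
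In the statistical leakage model of Gupta and Mahdavifar, an adversary observes each share of Shamir's scheme through an independent noisy channel. Their exponentially decaying bounds concern single bits of the secret, in characteristic $2$, when the threshold $t$ equals the number of users $N$. We bound the leakage of the whole secret, for general thresholds and over every finite field. Fix $\gamma\in(0,1)$, and let $t\to\infty$ and $N/t\to\infty$. We show that if each channel has capacity at most $(1-\gamma)\frac{t}{2N}\log_2\frac Nt$ bits, then the advantage in distinguishing any two secrets is $e^{-\Omega(t)}$. If only the mutual information between a uniform share and its leakage is constrained, the same holds with one third of this budget. Both budgets exceed, by an unbounded factor, the level $t/N$ at which share-by-share reductions to random probing stop. For $t=N^{o(1)}$, the capacity bound is optimal in the worst case over fields and evaluation points, including the constant $1/2$. We also give an explicit non-asymptotic bound that applies when $t$ is proportional to $N$.
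\end{abstract}

\section{Introduction}
Threshold secret sharing, due to Shamir \cite{shamir} and Blakley \cite{blakley}, splits a secret among $N$ users so that any $t$ of them can recover it and any $t-1$ learn nothing. It underlies secure multi-party computation \cite{bgw} and threshold cryptography. Its privacy guarantee presumes that the shares of the honest users are completely hidden.

Physical systems rarely meet this requirement. An eavesdropper on a wireless link, or an attacker who measures a device, may learn a little about every share. Such observations can add up. In characteristic $2$, one well-chosen bit from each of $t$ shares determines a bit of the secret \cite{gw,bdir}.

Gupta and Mahdavifar \cite{gm} modeled this situation by sending each share to the adversary over its own wiretap channel \cite{wyner}. For a general threshold, they bounded the information leaked about the secret by the sum of the leakages of the shares, a quantity that grows with $N$. For $t=N$ in characteristic $2$, they gave exponentially decaying bounds for each bit of the secret. They asked for guarantees beyond single bits, for more general channels, and with an exponential dependence on a general threshold $t$.

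We provide such guarantees, and we determine how much leakage can be tolerated when the threshold is small. Our main result (Theorem~\ref{thm:main}) implies the following for fixed $\gamma\in(0,1)$, as $t\to\infty$ and $N/t\to\infty$. Over every field, the advantage in distinguishing two secrets is $e^{-\Omega(t)}$ if each leakage channel has
\[
\text{capacity at most }(1-\gamma)\frac{t}{2N}\log_2\frac Nt,
\qquad\text{or if each has mutual information at most }(1-\gamma)\frac{t}{6N}\log_2\frac Nt .
\]
So while $t$ bits taken from $t$ shares can break the scheme, order $t\log(N/t)$ bits are needed when the leakage is spread evenly. For $t=N^{o(1)}$, an attack in characteristic $2$ shows that the constant $1/2$ cannot be increased (Proposition~\ref{prop:attack}). In that range the second bound is therefore within a factor $3+o(1)$ of optimal. We do not determine its best constant.

Section~\ref{sec:prelim} recalls the scheme, the security metrics and a tail bound. Section~\ref{sec:model} describes the leakage model and earlier work. The bounds and the attack are proved in Section~\ref{sec:bounds}, and Section~\ref{sec:conc} lists the remaining questions.

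\section{Preliminaries}\label{sec:prelim}
We write $\SD$ for statistical (total variation) distance, $h_2$ for the binary entropy function, and $u_+=\max(u,0)$. Random variables are \emph{$k$-wise independent} if every set of at most $k$ of them is mutually independent. After conditioning on $j\le k$ of them, the others are $(k-j)$-wise independent, with unchanged marginals if $j<k$. The letters $C,c$ denote positive absolute constants, which may differ between statements.

\subsection{Shamir's Secret Sharing Scheme}
Fix distinct nonzero points $\alpha_1,\dots,\alpha_N\in\F_q$, and let $l=\log_2q$. To share $s\in\F_q$, the scheme ShamirSS$(N,t)$ draws a uniformly random polynomial $P$ of degree less than $t$ with $P(0)=s$. User $i$ receives $\mathcal U_i=P(\alpha_i)$. By interpolation, $s$ is a linear combination of any $t$ shares. For each fixed $s$, the shares are uniform and $(t-1)$-wise independent.

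\subsection{The Wiretap Channel and Security Metrics}
Let $S$ be the secret and $\bZ$ the adversary's view. The map from $S$ to $\bZ$ is a wiretap channel.

\begin{definition}[\cite{btv}]
The distinguishing security and the mutual information security of this channel are
\[
\eta_{\mathrm{DS}}=\max_{s,s'}\SD(P_{\bZ|S=s},P_{\bZ|S=s'}),\qquad
\eta_{\mathrm{MIS}}=\max_{P_S}I(S;\bZ).
\]
\end{definition}

The semantic security metric satisfies $\eta_{\mathrm{SS}}\le\eta_{\mathrm{DS}}$ \cite{btv}. One quantity controls all three metrics. Let $Q$ be the law that the view would have if all $N$ shares were independent and uniform, and put
\[
\Delta=\max_s\SD(P_{\bZ|S=s},Q).
\]

\begin{lem}\label{lem:metrics}
We have $\eta_{\mathrm{SS}}\le\eta_{\mathrm{DS}}\le2\Delta$. If $\Delta\le1/2$, then $\eta_{\mathrm{MIS}}\le l\Delta+h_2(\Delta)$ bits.
\end{lem}
\begin{proof}
The bound on $\eta_{\mathrm{DS}}$ is the triangle inequality. Next, couple $\bZ$ with $\bZ'\sim Q$, independent of $S$, so that $F=\one\{\bZ\ne\bZ'\}$ has mean at most $\Delta$. Then $I(S;\bZ)\le I(S;F,\bZ\mid\bZ')\le H(F)+I(S;\bZ\mid F,\bZ')\le h_2(\Delta)+l\Delta$.
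\end{proof}

\subsection{A Tail Bound for Limited Independence}
Bounds of the following kind are standard \cite{sss}. We include the short proof.

\begin{lem}\label{lem:tail}
Let $Y_i\in[-1,1]$ be $k$-wise independent with $\sum_i\E Y_i^2\le V$, and let $0<a\le\min(V,k)$. Then $Y=\sum_i(Y_i-\E Y_i)$ satisfies $\Pr[Y\ge a]\le15e^{-a^2/(4V)}$.
\end{lem}
\begin{proof}
Let $u=a/(2V)\le1/2$, and let $p$ be the largest even integer with $p\le ua$. Since $p\le k$, we may compute $\E Y^p$ as if the $Y_i$ were independent. In that case $\E e^{\pm uY}\le e^{u^2V}$, because $e^y\le1+y+y^2$ for $|y|\le1$. Now use $y^p\le(p/(eu))^p(e^{uy}+e^{-uy})$ and Markov's inequality to get $\Pr[Y\ge a]\le2e^{-p+u^2V}\le2e^{2-ua/2}$.
\end{proof}

\section{Statistical Leakage Model}\label{sec:model}
We first state the model of \cite{gm} and fix notation. We then compare our results with earlier ones.

\subsection{System Model}
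The adversary knows the shares of a fixed set of $t'\le t-2$ colluding users. The honest users are indexed by $1,\dots,n$, and we put
\[
n=N-t',\qquad k=t-t'-1 .
\]
The share of honest user $i$ enters a channel $W_i$ with an arbitrary output alphabet, and the adversary sees the output $Z_i$.
\begin{itemize}
\item \textbf{Leakage.} We write $\mu_i=I(\mathcal U_i;Z_i)$, in bits. The per-bit rates $\epsilon_i$ of \cite{gm} satisfy $\mu_i\le l\epsilon_i$. The capacity of $W_i$ is at least $\mu_i$, with equality for symmetric channels such as erasure channels and additive noise over $\F_q$.
\item \textbf{Independence.} Given the shares, the outputs $Z_i$ are independent, with laws $W_i(\cdot|\mathcal U_i)$.
\end{itemize}

\subsection{Related Prior Work}
Local leakage of a bounded number of bits was studied by Benhamouda et al.\ \cite{bdir}, following the trace repair scheme of Guruswami and Wootters \cite{gw}. Over prime fields, Sun and Wootters \cite{sw} and Nguyen \cite{nguyen} proved resilience to one-bit leakage at rates $t/N$ slightly below $1/2$. Zhang, Wang and Kong \cite{zwk} then proved it at every constant positive rate. These results need $t=\Omega(N)$, and their conclusion is false in characteristic $2$. Lower bounds of Nielsen and Simkin \cite{ns} and of Hoffmann and Simkin \cite{hs} show that resilience to one bit can fail when $t$ is of order $N/\log N$. Our main theorem concerns much weaker leakage, but allows any field and arbitrarily small rates.

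Noisy leakage has been studied mostly in the context of masking. For additive sharing over groups of order $2^l$, B\'eguinot et al.\ \cite{beguinot} bounded the leakage of a whole uniform secret with no loss in the field size. They used the version of Mrs.\ Gerber's Lemma due to Jog and Anantharam \cite{ja}, which is specific to $t=N$. For other thresholds, the usual route is a comparison with \emph{random probing}, in which each share is revealed with some probability. Duc, Dziembowski and Faust \cite{ddf} gave such a reduction with a loss of a factor $q$, and later work addresses this loss in various settings \cite{bdf,orrsv}. One can also compare with an erasure channel in the less-noisy order \cite{pw}.

Share-by-share comparisons with an erasure channel cannot certify more than about $t/N$ bits per share. Indeed, a channel that reveals one bit of the share with probability $\mu$ needs a probing probability of at least $\mu$, and probing at a rate above $t/N$ reveals the secret. Theorem~\ref{thm:main} passes this limit by a factor of order $\log(N/t)$.

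The closest work in method is that of Debris-Alazard, Ducas, Resch and Tillich \cite{ddrt}. They show that a noisy word of a binary linear code with large dual distance is nearly uniform. Their proof treats Bernoulli and other radial noise, using a truncated second moment and bounds on the weight distribution. In that binary setting, weight distribution bounds are an existing route to gains like ours, and we claim no novelty there. Our contribution is a bound for arbitrary channels and alphabets in terms of the leaked information.

Several of our tools are borrowed. Truncating the information density before taking a second moment is standard in channel resolvability \cite{hayashi}. The use of elementary symmetric polynomials under limited independence follows \cite{sss} and Gopalan and Yehudayoff \cite{gy}. The squared polynomial in Case~2 below is the classical one for bounding the probability of a single point (see \cite{pyy}). The low-degree truncation of a square root in Proposition~\ref{prop:general} resembles van Dam's oracle interrogation \cite{vandam}. The attack combines trace leakage \cite{gw} with classical properties of dual BCH codes.

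\section{Bounds on Security}\label{sec:bounds}
We first prove an explicit bound for a general threshold. We then turn to weak leakage, where we obtain a larger budget in two cases:
\begin{itemize}
\item \textbf{Case 1.} no channel distinguishes any two inputs well, as happens when the capacities are small;
\item \textbf{Case 2.} the channels are arbitrary, and only the $\mu_i$ are small.
\end{itemize}
The section ends with an attack that matches Case~1 for small thresholds.

\subsection{Shamir's Scheme with General Threshold}
The next lemma contains everything about the scheme that our security proofs use.

\begin{lem}\label{lem:collusion}
Let $Q_i$ be the output law of $W_i$ on a uniform input. Suppose that, for every $k$-wise independent input with uniform marginals, the joint output of $W_1,\dots,W_n$ is within statistical distance $\varepsilon$ of $\bigotimes_iQ_i$. Then $\Delta\le\varepsilon$.
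\end{lem}
\begin{proof}
For each secret, the vector of colluding shares is uniform. Given this vector, the honest shares are uniform and $k$-wise independent. Apply the hypothesis and average.
\end{proof}

We will need non-uniform inputs too. So let $\bX=(X_1,\dots,X_n)$ be $k$-wise independent, where $X_i$ has a law $\pi_i$ of full support on a finite set. Let $Z_i$ be the output of $W_i$ on input $X_i$, and let $Q_i$ be its law. Define
\[
f_i(x,z)=\frac{dW_i(\cdot|x)}{dQ_i}(z),\qquad \iota_i=\ln f_i(X_i,Z_i),\qquad I_i=\E\iota_i .
\]
Thus $I_i=I(X_i;Z_i)$ in nats. The symbols $\E_x$ and $\E_z$ denote averages over \emph{independent} $x\sim\pi_i$ and $z\sim Q_i$, and $\E_{\bz}$ is the average over $\bigotimes_iQ_i$. In particular, $\E_xf_i=\E_zf_i=1$.

\begin{prop}\label{prop:general}
Let $\gamma\in(0,1)$. Over any field and for any channels,
\[
\sum_{i=1}^n(1-2^{-\mu_i})\le(1-\gamma)\frac k2
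\quad\Longrightarrow\quad \Delta\le6e^{-\gamma^2k/16}.
\]
\end{prop}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:collusion}. Put $\psi_i=\sqrt{f_i}$, $\bar\psi_i(z)=\E_x\psi_i(x,z)$, $d=\lfloor k/2\rfloor$, and
\[
G(\bx,\bz)=\sum_{|J|\le d}\ \prod_{i\in J}\bigl(\psi_i(x_i,z_i)-\bar\psi_i(z_i)\bigr)\prod_{i\notin J}\bar\psi_i(z_i).
\]
For fixed $\bz$, the summands are orthogonal under the law of $\bX$, because $2d\le k$. Hence
\[
\E_{\bX}G(\bX,\bz)^2=\sum_{|J|\le d}\prod_{i\in J}(1-\bar\psi_i^2)\prod_{i\notin J}\bar\psi_i^2\le1 .
\]
The output has density $L(\bz)=\E_{\bX}\prod_if_i(X_i,z_i)$ with respect to $\bigotimes_iQ_i$. Let $a_i(x)=1-\E_z[\psi_i(x,z)\bar\psi_i(z)]\in[0,1]$. Apply the Cauchy--Schwarz inequality in $\bX$, and then average over $\bz$:
\[
\E_{\bz}\sqrt L\ \ge\ \E_{\bX}\E_{\bz}\Bigl[G\prod_i\psi_i\Bigr]
=\E_{\bX}\sum_{|J|\le d}\prod_{i\in J}a_i(X_i)\prod_{i\notin J}(1-a_i(X_i)).
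\]
The right side equals $\Pr[\sum_i\xi_i\le d]$, where, given $\bX$, the $\xi_i$ are independent bits with means $a_i(X_i)$. These bits are $k$-wise independent. By Jensen's inequality,
\[
1-\E\xi_i=\E_z\bar\psi_i^2\ge(\E_z\bar\psi_i)^2=(\E e^{-\iota_i/2})^2\ge e^{-I_i}=2^{-\mu_i}.
\]
Lemma~\ref{lem:tail}, with $V=k/2$ and $a=\gamma k/2$, now gives $1-\E_{\bz}\sqrt L\le15e^{-\gamma^2k/8}$. The statistical distance is at most $(1-(\E_{\bz}\sqrt L)^2)^{1/2}\le\sqrt{30}\,e^{-\gamma^2k/16}$.
\end{proof}

\begin{rem}
For $t=N$ and $t'=0$, Proposition~\ref{prop:general} gives exponential semantic security for the whole secret whenever each share leaks at most a fixed $\mu<1$ bits. This is sharp in characteristic $2$. Write $s=\sum_ic_i\mathcal U_i$. Any bit of $s$ has the form $\Tr(as)$, where $\Tr$ is the trace to $\F_2$, and it is the sum of the one-bit leakages $\Tr(ac_i\mathcal U_i)$. The same example shows that the bit-wise bounds of \cite{gm} need more than a constraint on $\mu_i/l$ once $\mu_i\ge1$. Independent noise on every bit, as in their binary symmetric case, is such an extra assumption. We do not pursue that setting for $\mu_i\ge1$.
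\end{rem}

\subsection{The Weak-Leakage Scenario}
When every $\mu_i$ is small, Proposition~\ref{prop:general} permits a total leakage of about $k/(2\ln2)$ bits. Our main theorem permits much more.

\begin{thm}\label{thm:main}
For every $\gamma\in(0,1)$ there is $\delta>0$, depending only on $\gamma$, with the following property. Consider ShamirSS$(N,t)$ over any finite field, with any evaluation points and $t'\le t-2$ colluding users. Let $k=t-t'-1$ and $0<\mu\le\delta$, and suppose that $\mu_i\le\mu$ for every honest user. Then
\[
\Delta\le Ce^{-c\gamma^2k}
\]
in each of the following cases.
\begin{itemize}
\item \textbf{Case 1.} $\SD(W_i(\cdot|x),W_i(\cdot|x'))\le\delta$ for all $i,x,x'$, and $\displaystyle\sum_i\mu_i\le(1-\gamma)\frac k2\log_2\frac1\mu$.
\item \textbf{Case 2.} The channels are arbitrary, and $\displaystyle\sum_i\mu_i\le(1-\gamma)\frac k6\log_2\frac1\mu$.
\end{itemize}
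\end{thm}

\begin{cor}\label{cor:rate}
Fix $\gamma\in(0,1)$, let $t'=0$, and let $t\to\infty$ and $N/t\to\infty$. Suppose that every channel has capacity at most $(1-\gamma)\frac t{2N}\log_2\frac Nt$ bits, or that every $\mu_i$ is at most $(1-\gamma)\frac t{6N}\log_2\frac Nt$. Then $\eta_{\mathrm{SS}}$, $\eta_{\mathrm{DS}}$ and $\eta_{\mathrm{MIS}}/l$ are all $e^{-\Omega(t)}$, uniformly over fields and evaluation points.
\end{cor}
\begin{proof}
Let $\mu$ be the stated bound. Then $\mu\to0$ and $\log(1/\mu)=(1-o(1))\log(N/t)$. If $W_i$ has capacity at most $\mu$, then Pinsker's inequality for the uniform input on $\{x,x'\}$ gives $\SD(W_i(\cdot|x),W_i(\cdot|x'))\le\sqrt{2\mu}$. Apply Theorem~\ref{thm:main} with $\gamma/2$, and then Lemma~\ref{lem:metrics}.
\end{proof}

\begin{rem}
Suppose that the dealer adds an independent, uniform, public offset to each share after the channels are fixed. The channel from a share to the pair (offset, leakage) has capacity $\mu_i$, since every input gives divergence $\mu_i$ from the average output. For this variant of the scheme, the constant $1/2$ therefore holds under the mutual information constraint alone.
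\end{rem}

The idea of the proof is as follows. Call an observation heavy if its information density exceeds a level $m\approx\frac12\ln(1/\mu)$. We reveal the corresponding share, which uses one unit of independence and accounts for at least $m$ nats. The light observations are handled by a second moment over two independent sharings. We bound it at a sequence of scales $j\le m$. Scale $j$ costs a factor of about $e^{m-j}$ per remaining unit of independence, and it is needed only on an event whose probability offsets this cost. So both kinds of observation use one unit of independence per $m$ nats.

\subsection{Security Analysis}
We start with a lemma on products. For a real vector $\kappa$ with entries $\kappa_i\ge-1$, put
\[
y_i=\kappa_i\one\{\kappa_i\le1\},\qquad \kappa_i^+=\kappa_i\one\{\kappa_i>1\},\qquad w_i=\min(\kappa_i^2,1).
\]
Call $\kappa$ \emph{$d$-tame} if $\sum_iw_i<d$ and $|\sum_iy_i|<7d$. We write $e_a$ for the elementary symmetric polynomial of degree $a$, and $\E[Y;B]=\E[Y\one_B]$.

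\begin{lem}\label{lem:product}
Let $d\ge1$ be an integer, and let $\Omega_i$ be finite-valued, $2d$-wise independent random variables. Let $\kappa_i,\kappa_i'\ge-1$ be mean-zero functions of $\Omega_i$, with $\sum_i\E\kappa_i^2\le V$ and $\sum_i\E\kappa_i'^2\le V$. Let $B$ and $B'$ be the events that $\kappa$ and $\kappa'$, respectively, are not $d$-tame. Put $\Pi=\prod_i(1+\kappa_i)$. Then
\begin{itemize}
\item[(a)] $\Pr[B]\le2V^d/d!$;
\item[(b)] $\E[\Pi;B^c\cap B']\le2e^{7d}(3V)^d/d!$;
\item[(c)] $\E[\Pi;B^c]\le1+Ce^{-d/3}$ if $V\le c_0d$, where $c_0>0$ is an absolute constant.
\end{itemize}
\end{lem}
\begin{proof}
(a) We may assume $V<d$, since otherwise the bound exceeds $1$. As $w_i\in[0,1]$, we have $a\,e_a(w)\ge(\sum_iw_i-a+1)e_{a-1}(w)$. Thus $\sum_iw_i\ge d$ implies $e_d(w)\ge1$. This has probability at most $\E e_d(w)\le V^d/d!$.

Suppose next that $\sum_iw_i<d$ and $|\sum_iy_i|\ge7d$. Put $v_i=(y_i-\E y_i)/2\in[-1,1]$. Since $|\E y_i|=\E\kappa_i^+\le\min(1,\E\kappa_i^2)$, we get $|\sum_iv_i|\ge3d$ and $\sum_iv_i^2\le d$. We claim that $|e_d(v)|\ge1$. Changing the sign of $v$ if necessary, assume $\sum_iv_i\ge3d$. Newton's identities state that
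\[
a\,e_a(v)=\sum_{j=1}^a(-1)^{j-1}e_{a-j}(v)\sum_iv_i^j .
\]
They imply $e_a(v)\ge2e_{a-1}(v)>0$ for $1\le a\le d$, by induction on $a$. Indeed, the induction hypothesis gives $0<e_{a-j}\le2^{1-j}e_{a-1}$, so
\[
a\,e_a\ge\Bigl(3d-d\sum_{j\ge2}2^{1-j}\Bigr)e_{a-1}=2d\,e_{a-1}.
\]
This proves the claim. By $2d$-wise independence, $\E e_d(v)^2=e_d((\E v_i^2)_i)\le V^d/d!$. Markov's inequality completes (a).

(b) On $B^c$, fewer than $d$ entries of $\kappa$ exceed $1$, and
\begin{equation}\label{eq:tame}
\Pi\le e^{7d}\prod_{i:\,\kappa_i>1}2\kappa_i\le e^{7d}\sum_{|J|<d}\prod_{i\in J}2\kappa_i^+ .
\end{equation}
Fix $J$ with $|J|=a<d$. On $B'$, the vector $(\kappa_i')_{i\notin J}$ is not $(d-a)$-tame. Given $\Omega_J$, its entries are $2(d-a)$-wise independent with unchanged marginals. So (a) gives $\Pr[B'\mid\Omega_J]\le2V^{d-a}/(d-a)!$. Since $\sum_i\E\kappa_i^+\le V$,
\[
\E[\Pi;B^c\cap B']\le2e^{7d}\sum_{a<d}\frac{(2V)^a}{a!}\,\frac{V^{d-a}}{(d-a)!}\le2e^{7d}\frac{(3V)^d}{d!}.
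\]

(c) Let $d_*=\lceil d/50\rceil$, and let $B_*\supseteq B$ be the event that $\kappa$ is not $d_*$-tame. The polynomial $A=\sum_{a=0}^de_a(\kappa)$ satisfies $\E A=1$ and $\E A^2\le e^V$. For complex $u$ with $|u|=2$, we have $|1+u\kappa_i|\le\exp(\kappa_i\operatorname{Re}u+2\kappa_i^2)$. We also have $|1+u\kappa_i|\le3\kappa_i$ if $\kappa_i>1$. Hence, on $B_*^c$,
\[
\max_{|u|=2}\Bigl|\prod_i(1+u\kappa_i)\Bigr|\le H:=e^{16d_*}\sum_{|J|<d}\prod_{i\in J}3\kappa_i^+ .
\]
Cauchy's estimate gives $|e_a(\kappa)|\le2^{-a}H$, so $|\Pi-A|\le2^{-d}H$ on $B_*^c$. Also $\E H\le e^{16d_*+3V}$. Squaring the first inequality in \eqref{eq:tame} gives, in the same way, $\E[\Pi^2;B^c]\le e^{14d+4V}$. Bounding $\E[|A|;B_*]$ and $\E[\Pi;B^c\cap B_*]$ by Cauchy--Schwarz, we obtain
\[
\E[\Pi;B^c]\le1+2^{-d}e^{16d_*+3V}+(e^{V/2}+e^{7d+2V})\sqrt{\Pr[B_*]} .
\]
By (a), $\Pr[B_*]\le2(50ec_0)^{d/50}$ when $50ec_0\le1$. Since $\ln2-16/50>1/3$, a small enough $c_0$ gives (c).
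\end{proof}

We next record some elementary estimates. Let $\phi(u)=u\ln u-u+1$, so that $I_i=\E_x\E_z\phi(f_i)$. For $u\ge0$,
\begin{equation}\label{eq:phi}
\phi(u)\ge(\sqrt u-1)^2,\qquad \phi(u)\ge u(\ln u-1)_+ .
\end{equation}
The first inequality is a rearrangement of $\ln\sqrt u\ge1-1/\sqrt u$. The second one gives
\begin{equation}\label{eq:markov}
\E(\iota_i-1)_+\le I_i,\qquad \Pr[\iota_i>j]\le\frac{I_i}{j-1}\quad(j>1).
\end{equation}

The following proposition is the main step.

\begin{prop}\label{prop:core}
For every $\gamma\in(0,1)$ there is $\beta>0$ with the following property. Let $\bX$ be $k$-wise independent, let $m\ge16/\gamma$ be an integer, and put $b_i(x)=\Pr[\iota_i>m\mid X_i=x]$. If
\begin{equation}\label{eq:hyp}
\sum_iI_i\le(1-\gamma)km,\qquad \max_iI_i\le\frac{\beta e^{-2m}}m,\qquad \sum_i\E\,b_i(X_i)^2\le\beta k,
\end{equation}
then $\SD(P_{Z_1\cdots Z_n},\bigotimes_iQ_i)\le Ce^{-c\gamma^2k}$.
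\end{prop}
\begin{proof}
We take $\beta\le1$. We may assume $\gamma k\ge4$, since otherwise the claim holds for large $C$. Call coordinate $i$ \emph{heavy} if $\iota_i>m$, and \emph{light} otherwise. Put
\[
f_i^\circ=f_i\one\{f_i\le e^m\},\qquad \nu_i(z)=\E_xf_i^\circ(x,z)\in[0,1],\qquad p_i=\Pr[\iota_i>m]=1-\E_z\nu_i .
\]
By \eqref{eq:markov} and \eqref{eq:hyp}, $p_i\le I_i\le1/4$ and $\sum_ip_i\le k$. Let $\tau=1-\gamma/2$ and $j_0=\lfloor\gamma m/4\rfloor$. Then $j_0\ge4$ and $j_0-1\ge\gamma m/8$.

\emph{Step 1: a typical event.} Let $\mathcal T$ be the event that
\begin{equation}\label{eq:typical}
\sum_i\frac{(\min(\iota_i,m)-j_0)_+}{m-j_0}\le\tau k,\qquad
\sum_i\frac{\min(\iota_i,m)}m\le\tau k,\qquad
\sum_{i\text{ light}}\ln\frac1{\nu_i(Z_i)}\le2k .
\end{equation}
The terms of each sum are $k$-wise independent. In the first sum they lie in $[0,1]$. By \eqref{eq:markov}, its mean is at most $(1-\gamma)k/(1-\gamma/4)\le(1-3\gamma/4)k$. So Lemma~\ref{lem:tail} applies with $V=k$ and $a=\gamma k/4$.

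The second sum is at most $\sum_iY_i$, where $Y_i$ is $\iota_i/m$ clipped to $[-1,1]$. From \eqref{eq:phi},
\[
u(-m-\ln u)_+\le4e^{-m}\phi(u),\qquad u\min(\ln^2u,m^2)\le30m\,\phi(u).
\]
For the first of these, the left side is at most $e^{-m}$ and vanishes unless $u<e^{-m}$. For the second, use $u\ln^2u\le4e^2(\sqrt u-1)^2$ when $u\le e^2$, and $u\ln u\le2\phi(u)$ when $u>e^2$. It follows that $\sum_i\E Y_i\le(1+4e^{-m})(1-\gamma)k\le(1-3\gamma/4)k$ and $\sum_i\E Y_i^2\le30k$. So Lemma~\ref{lem:tail} applies again.

Write the third sum as $\sum_iY_i'$, with $Y_i'=0$ for heavy $i$. Then $Y_i'\ge0$ and $\E e^{Y_i'}\le1+p_i$. The $k$-th moment of the sum is the same as under independence, so it is at most $(k/e)^k\prod_i(1+p_i)\le k^k$. The third condition therefore fails with probability at most $2^{-k}$. Altogether,
\begin{equation}\label{eq:atypical}
\Pr[\mathcal T^c]\le Ce^{-c\gamma^2k}.
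\end{equation}

\emph{Step 2: reduction to a second moment.} Let $\hat Z_i=(Z_i,X_i)$ if $i$ is heavy, and $\hat Z_i=Z_i$ otherwise. Let $\hat P$ be the law of $\hat{\bZ}$, and $\hat Q$ the product of its marginals. By data processing, it suffices to bound $\SD(\hat P,\hat Q)$. Let $L=d\hat P/d\hat Q$, and let $\tilde L\le L$ be the density of the measure $\Pr[\hat{\bZ}\in\cdot\,,\mathcal T]$. Then
\begin{equation}\label{eq:second}
\SD(\hat P,\hat Q)=\E_{\hat Q}(1-L)_+\le\E_{\hat Q}|1-\tilde L|
\le\bigl(\E_{\hat Q}\tilde L^2-1+2\Pr[\mathcal T^c]\bigr)^{1/2}.
\end{equation}

Fix the set $R$ of heavy coordinates and their symbols, which include revealed inputs $\bx_R$. By \eqref{eq:typical}, $\tilde L=0$ unless
\[
r:=\tau k-|R|\ge0,
\]
so assume this. From now on, sums and products run over $i\notin R$. Under $\hat Q$, the light symbols are independent with laws $Q_i^\circ=\nu_iQ_i/(1-p_i)$. Relative to the law of $\hat Z_i$, the likelihood of an input $x$ is $h_i(x,z)=f_i^\circ(x,z)/\nu_i(z)$ at a light symbol $z$. At a heavy symbol revealing $x_i$, it is $\one\{x=x_i\}/\pi_i(x_i)$. Since $|R|\le k$, this gives
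\[
\tilde L=\E\Bigl[T(\bX,\bz)\prod h_i(X_i,z_i)\Bigm|\bX_R=\bx_R\Bigr].
\]
Here $T(\bx,\bz)$ is the indicator that $\iota_i=\ln f_i(x_i,z_i)\le m$ for all $i\notin R$ and that
\begin{equation}\label{eq:T}
\sum(\iota_i-j_0)_+\le(m-j_0)r,\qquad \sum\iota_i\le mr,\qquad \prod\nu_i(z_i)^{-1}\le e^{2k}.
\end{equation}
Let $\bX,\bX'$ now be independent samples from the conditional law given $\bX_R=\bx_R$. The conditional second moment of $\tilde L$ is $\E K(\bX,\bX')$, where
\[
K(\bx,\bx')=\E_{\bz\sim\otimes Q_i^\circ}\Bigl[T(\bx,\bz)T(\bx',\bz)\prod h_i(x_i,z_i)h_i(x_i',z_i)\Bigr].
\]
The pairs $\Omega_i=(X_i,X_i')$ have laws $\pi_i\otimes\pi_i$ and are $2d$-wise independent, where $d=\lfloor(k-|R|)/2\rfloor$. Since $k-|R|=r+\gamma k/2$ and $\gamma k\ge4$,
\begin{equation}\label{eq:d}
2d-r\ge\gamma k/4\ge1,\qquad \gamma k/8\le d\le k/2 .
\end{equation}

\emph{Step 3: bounds on $K$ at every scale.} By \eqref{eq:T} and $\prod(1-p_i)^{-1}\le e^{2k}$,
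\begin{equation}\label{eq:base}
K(\bx,\bx')\le e^{4k}\,\E_{\bz}\Bigl[T(\bx,\bz)T(\bx',\bz)\prod f_i(x_i,z_i)f_i(x_i',z_i)\Bigr]\le e^{4k+mr}.
\end{equation}
The last step uses $\prod f_i(x_i,z_i)\le e^{mr}$ and $\E_zf_i(x_i',z)=1$. For each integer $j$ with $j_0\le j\le m+1$, we now construct mean-zero functions $\kappa_{ij}\ge-1$ of $\Omega_i$. With $\Pi_j=\prod(1+\kappa_{ij})$, they will satisfy
\begin{gather}
\sum\E\kappa_{ij}^2\le V_j:=200\beta k\,e^{2(j-m)},\label{eq:var}\\
K\le e^{12k/\gamma+(m-j)r}\,\Pi_j\quad(j\le m),\qquad\qquad K\le\Pi_{m+1}.\label{eq:scales}
\end{gather}

First let $j\le m$, and put $g_i=\min(f_i,\sqrt{e^jf_i})$. Then $f_i=g_i\exp(\frac12(\ln f_i-j)_+)$. For $\iota\le m$ we have $(\iota-j)_+\le\frac{m-j}{m-j_0}(\iota-j_0)_+$. So $T=1$ implies $\sum(\iota_i-j)_+\le(m-j)r$, and the first inequality of \eqref{eq:base} gives
\[
K(\bx,\bx')\le e^{4k+(m-j)r}\prod\E_z[g_i(x_i,z)g_i(x_i',z)].
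\]
Let $\omega_i(x,x')$ be the covariance of $g_i(x,\cdot)$ and $g_i(x',\cdot)$ under $Q_i$. Since $\E_zg_i\le1$, the $i$-th factor above lies between $0$ and $1+\omega_i$. Since $\E_xg_i\in[0,1]$, the mean $\bar\omega_i$ of $\omega_i$ satisfies
\[
0\le\bar\omega_i=\Var_z(\E_xg_i)\le\E_x\E_z(f_i-g_i)\le\Pr[\iota_i>j].
\]
Thus $\sum\bar\omega_i\le km/(j_0-1)\le8k/\gamma$. The choice $\kappa_{ij}=(\omega_i-\bar\omega_i)/(1+\bar\omega_i)$ therefore satisfies \eqref{eq:scales}. Considering $f_i\le e^j$ and $f_i>e^j$ separately, \eqref{eq:phi} gives $(g_i-1)^2\le4e^j\phi(f_i)$. By Cauchy--Schwarz,
\[
\E\kappa_{ij}^2\le\E\omega_i^2\le\bigl(\E_x\E_z(g_i-1)^2\bigr)^2\le16e^{2j}I_i^2 .
\]
By \eqref{eq:hyp}, $\sum I_i^2\le\beta ke^{-2m}$, and \eqref{eq:var} follows.

For $j=m+1$, put $\kappa_{i,m+1}(x,x')=\E_{Q_i^\circ}[h_i(x,\cdot)h_i(x',\cdot)]-1$. Its mean is zero because $\E_xh_i=1$. Dropping the indicators in the definition of $K$ gives $K\le\Pi_{m+1}$. Write
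\[
\kappa_{i,m+1}=\bigl(\rho_i(x)\rho_i(x')-1\bigr)+\omega_i^\circ(x,x'),\qquad
\rho_i(x)=\E_{Q_i^\circ}h_i(x,\cdot)=\frac{1-b_i(x)}{1-p_i},
\]
where $\omega_i^\circ$ is the covariance under $Q_i^\circ$. The function $\rho_i$ has mean $1$ and variance $v\le4\E b_i^2\le4p_i\le1$. So the first term has second moment $(1+v)^2-1\le12\E b_i^2$. For the second term,
\[
(\E\omega_i^{\circ2})^{1/2}\le\E_x\E_{Q_i^\circ}(h_i-1)^2=\frac1{1-p_i}\,\E_z\Bigl[\frac{\Var_xf_i^\circ}{\nu_i};\ \nu_i>0\Bigr].
\]
Since $(f_i^\circ-1)^2\le4e^m\phi(f_i)$, the set $\{\nu_i\ge1/2\}$ contributes at most $8e^mI_i$ to the last expectation. Its complement has $Q_i$-measure at most $2p_i\le2I_i$, and $\Var_xf_i^\circ\le e^m\nu_i$ everywhere. So the right side is at most $20e^mI_i$. Hence
\[
\sum\E\kappa_{i,m+1}^2\le\sum\bigl(24\E b_i^2+800e^{2m}I_i^2\bigr)\le824\beta k\le V_{m+1}.
\]

\emph{Step 4: combining the scales.} Let $B_j$ be the event that $(\kappa_{ij})_i$ is not $d$-tame. Every outcome lies in $B_{m+1}^c$, or in $B_{j_0}$, or in $B_j^c\cap B_{j+1}$ for some $j_0\le j\le m$. By \eqref{eq:base} and \eqref{eq:scales},
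\[
\E K\le\E[\Pi_{m+1};B_{m+1}^c]+e^{4k+mr}\Pr[B_{j_0}]
+\sum_{j=j_0}^me^{12k/\gamma+(m-j)r}\,\E[\Pi_j;B_j^c\cap B_{j+1}].
\]
Put $\sigma=4800e^3\beta/\gamma$. By \eqref{eq:d} and $d!\ge(d/e)^d$, we have $(3V_{j+1})^d/d!\le\sigma^de^{-2d(m-j)}$ and $V_{m+1}\le\sigma d$. Choose $\beta$ so that $\sigma\le\min(c_0,e^{-136/\gamma^2})$. Parts (c), (a) and (b) of Lemma~\ref{lem:product}, in this order, give
\[
\E K\le1+Ce^{-d/3}+2\sigma^de^{4k-(2d-r)m+2dj_0}
+2\sigma^de^{12k/\gamma+7d}\sum_{j=j_0}^me^{-(m-j)(2d-r)} .
\]
By \eqref{eq:d}, $2dj_0\le\gamma km/4\le(2d-r)m$, and the last sum is less than $2$. Also $\sigma^d\le e^{-17k/\gamma}$. Therefore
\[
\E K\le1+Ce^{-d/3}+6\sigma^de^{16k/\gamma}\le1+(C+6)e^{-\gamma k/24}.
\]
This bound is uniform in the heavy symbols, so it holds for $\E_{\hat Q}\tilde L^2$. Substituting it and \eqref{eq:atypical} into \eqref{eq:second} finishes the proof.
\end{proof}

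It remains to arrange the third condition in \eqref{eq:hyp}. It is automatic in Case~1. In Case~2 it can fail, because the absence of a heavy observation may itself rule out some inputs. We remove this effect by spending two more units of independence per expected heavy observation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the hypothesis of Lemma~\ref{lem:collusion}. Put
\[
M=\ln(1/\mu),\qquad m=\lfloor M/2-\ln M\rfloor,\qquad \Lambda=\sum_iI_i .
\]
We have $I_i\le\mu$ and $me^{2m}\mu\le1/(2M)$. As $\delta\to0$, we have $M\to\infty$ and $m/M\to1/2$. Throughout, $\delta$ is taken sufficiently small in terms of $\gamma$.

\emph{Case 1.} Here $\Lambda\le(1-\gamma)kM/2\le(1-\gamma/2)km$. For each $x$, the set $\{z:f_i(x,z)>e^m\}$ has $Q_i$-measure at most $e^{-m}$. Also $\SD(W_i(\cdot|x),Q_i)\le\delta$ by convexity. Hence $b_i(x)\le e^{-m}+\delta$, and \eqref{eq:markov} gives
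\[
\sum_i\E b_i^2\le(e^{-m}+\delta)\frac{\Lambda}{m-1}\le(e^{-m}+\delta)k .
\]
So Proposition~\ref{prop:core} applies with $\gamma/2$ in place of $\gamma$.

\emph{Case 2.} Let $m_1=m-\ln M$, and now put
\[
\xi_i=\one\{\iota_i>m_1\},\qquad p_i=\E\xi_i\le\mu,\qquad\lambda=\sum_ip_i .
\]
Let $\pi_i',W_i',Q_i',f_i',I_i',b_i'$ be the quantities associated with the law of $(X_i,Z_i)$ given $\xi_i=0$, with $b_i'$ defined at level $m$. Let $\Lambda'=\sum_iI_i'$. We first show that these conditioned channels satisfy \eqref{eq:hyp}.

Mutual information is at most the divergence of the joint law from any product law. Using $\pi_i\otimes Q_i$, we get
\[
(1-p_i)I_i'\le\E[\iota_i;\xi_i=0]-(1-p_i)\ln(1-p_i)\le I_i-(m_1-1)p_i .
\]
Thus $I_i'\le2\mu$ and $(1-\mu)\Lambda'+(m_1-1)\lambda\le(1-\gamma)kM/6$. For small $\delta$, this implies $\Lambda'/m+\lambda\le(1-\gamma/2)k/3$. Define $d=\lfloor\lambda+\gamma k/12\rfloor$ and $k'=k-3d$. Then
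\begin{equation}\label{eq:kprime}
k'\ge3\Lambda'/m+\gamma k/4 .
\end{equation}
Let $u_i(x)=\Pr[\xi_i=0\mid X_i=x]$ and $\nu_i(z)=\Pr[\xi_i=0\mid Z_i=z]$. Then
\[
f_i'(x,z)=\frac{(1-p_i)f_i(x,z)\one\{f_i(x,z)\le e^{m_1}\}}{u_i(x)\nu_i(z)} .
\]
With $\theta=M^{-1/2}\le1/2$, the event $f_i'>e^m$ forces $u_i<\theta$ or $\nu_i<\theta$. Markov's inequality for $1-u_i$ gives
\[
\Pr[\xi_i=0,\ u_i(X_i)<\theta]\le\theta\Pr[u_i(X_i)<\theta]\le2\theta p_i,
\]
and the same bound holds for $\nu_i$. Hence $\E_{\pi_i'}b_i'^2\le\E_{\pi_i'}b_i'\le8\theta p_i$. The sum of these bounds is at most $8\theta k\le32\theta k'/\gamma$. So for small $\delta$, \eqref{eq:hyp} holds for the primed quantities, with $k'$ in place of $k$ and $1/2$ in place of $\gamma$. It also holds on every subset of the coordinates. By Proposition~\ref{prop:core}, any $k'$-wise independent input with marginals $\pi_i'$ yields, through the channels $W_i'$, an output within distance
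\[
\varepsilon'=Ce^{-c\gamma k}
\]
of the product of the $Q_i'$.

We now transfer this to the original channels. Let $\hat Z_i=(1,X_i)$ if $\xi_i=1$, and $\hat Z_i=(0,Z_i)$ otherwise. Let $\hat P$ be the law of $\hat{\bZ}$, and $\hat Q$ the product of its marginals. The original output can be generated coordinatewise from $\hat{\bZ}$, so it suffices to bound $\SD(\hat P,\hat Q)$. By Lemma~\ref{lem:tail}, under either law,
\[
\Pr\Bigl[\sum_i\xi_i>d\Bigr]\le\zeta:=15e^{-\gamma^2k/576}.
\]
We may assume $\zeta\le1/2$, since otherwise the theorem holds for large $C$.

Let $\tilde X_i=X_i$ if $\xi_i=0$, and let $\tilde X_i$ be a fresh sample from $\pi_i'$ otherwise. Then $\tilde X_i$ has law $\pi_i'$ and is independent of $\xi_i$. The triples $(X_i,\xi_i,\tilde X_i)$ are $k$-wise independent. Fix $R$ with $|R|\le d$, and condition on an event $F=\{\xi_i=1,\ X_i=x_i\text{ for all }i\in R\}$ of positive probability. The triples outside $R$ remain $(k-d)$-wise independent, with unchanged marginals. Define
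\[
v(\xi)=\frac1H\sum_{\substack{J\subseteq R^c\\|J|\le d}}\prod_{i\in J}\frac{p_i-\xi_i}{1-p_i},
\qquad
H=\sum_{\substack{J\subseteq R^c\\|J|\le d}}\prod_{i\in J}\frac{p_i}{1-p_i}\ \ge\ \frac{1-\zeta}{\prod_{i\notin R}(1-p_i)} .
\]
Then $v(0)=1$, and orthogonality gives $\E[v^2\mid F]=1/H$. Reweight the conditional law by the density $Hv^2$. Under the new law, $(\tilde X_i)_{i\notin R}$ is $k'$-wise independent with marginals $\pi_i'$. To see this, multiply a monomial of $v^2$ by a function of at most $k'$ of the $\tilde X_i$. The product involves at most $2d+k'=k-d$ triples. Its mean is therefore the same as under full independence, where the vectors $\xi$ and $\tilde{\bX}$ are independent.

Write $W'$ and $Q'$ for the products of the $W_i'$ and the $Q_i'$ over $i\notin R$. Since $\one\{\xi_{R^c}=0\}\le v^2$, every measurable set $A$ satisfies
\[
\Pr[\xi_{R^c}=0,\ \bZ_{R^c}\in A\mid F]\le\E[v^2\,W'(A|\tilde{\bX}_{R^c})\mid F]
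\le\frac{\prod_{i\notin R}(1-p_i)}{1-\zeta}\,\bigl(Q'(A)+\varepsilon'\bigr).
\]
The event $F$ has the same probability under $\hat P$ and $\hat Q$. Given an event $\mathcal E$, apply this inequality to its section at each $(R,\bx_R)$ with $|R|\le d$, multiply by $\Pr[F]$, and sum. We obtain
\[
\hat P(\mathcal E)\le\zeta+\frac{\hat Q(\mathcal E)+\varepsilon'}{1-\zeta}\le\hat Q(\mathcal E)+3\zeta+2\varepsilon' .
\]
This proves the theorem.
\end{proof}

\subsection{A Matching Attack}
We use Weil's bound \cite[Theorem 5.38]{ln} in the following form. If $q$ is a power of $2$ and $g\in\F_q[x]$ has odd degree $D$, then $|\sum_{\alpha\in\F_q}(-1)^{\Tr g(\alpha)}|\le(D-1)\sqrt q$.

\begin{prop}\label{prop:attack}
Fix $\gamma>0$. Let $N\to\infty$ with $2\le t=o(\sqrt N)$, and let $q$ be the least power of $2$ greater than $N$. There are evaluation points in $\F_q$, and channels whose capacity and mutual information both equal
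\[
\mu=(1+\gamma)\frac t{2N}\log_2N,
\]
from which an adversary without colluding users recovers $\Tr(S)$ with probability $1-o(1)$, for every secret. In particular, $\eta_{\mathrm{DS}}\to1$.
\end{prop}
\begin{proof}
Let $W_i$ output $\Tr(\mathcal U_i)$ with probability $\mu$, and an erasure otherwise. Its capacity and mutual information are $\mu$. Let $\mathcal G$ be the additive group of polynomials over $\F_q$ whose monomials all have odd degree less than $t$. It has $q^{\lfloor t/2\rfloor}$ elements. Since $\Tr(a\alpha^{2j})=\Tr(\sqrt a\,\alpha^j)$, each sharing polynomial $P$ has some $g\in\mathcal G$ with $\Tr P(\alpha)=\Tr(s)+\Tr g(\alpha)$ for all $\alpha$. So the view determines $\Tr(s)$, unless some nonzero $g\in\mathcal G$ has $\Tr g(\alpha_i)=1$ at every unerased position.

By Weil's bound, a nonzero $g\in\mathcal G$ has $\Tr g=1$ on at most a fraction $1/2+t/\sqrt q$ of $\F_q^*$. Choose the distinct evaluation points uniformly at random. Given their number, the unerased points then form a uniformly random subset of $\F_q^*$. With probability $1-o(1)$, their number is at least $r=(1+\gamma/2)\frac t2\log_2N$. By the union bound, the adversary fails with probability at most
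\[
o(1)+(2N)^{t/2}\bigl(1/2+t/\sqrt q\bigr)^r=o(1).
\]
The failure event depends only on the evaluation points and the erasures. Fix a choice of points that does at least as well as the average.
\end{proof}

\begin{cor}\label{cor:sharp}
Let $t'=0$, $t\to\infty$ and $\log t=o(\log N)$. In the worst case over fields, evaluation points and channels, the capacity per share at which security fails is
\[
(1+o(1))\,\frac{t\log_2N}{2N}\ \text{ bits}.
\]
That is, for each fixed $\gamma\in(0,1)$, we have $\eta_{\mathrm{DS}}=e^{-\Omega(t)}$ at $1-\gamma$ times this value, while $\eta_{\mathrm{DS}}\to1$ is possible at $1+\gamma$ times this value.
\end{cor}
\begin{proof}
Here $\log(N/t)=(1-o(1))\log N$. Combine Corollary~\ref{cor:rate} and Proposition~\ref{prop:attack}.
\end{proof}

\section{Conclusion}\label{sec:conc}
We showed that Shamir's scheme protects the whole secret against statistical leakage of order $(t/N)\log(N/t)$ bits per share, over every field, with an advantage exponentially small in $t$. For capacity-constrained channels and growing thresholds $t=N^{o(1)}$, we found the exact worst-case leading constant. The security proofs use only the limited independence of the shares. They therefore apply to any scheme whose shares are uniform and $(t-1)$-wise independent given the secret.

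Three questions remain. Under a mutual information constraint alone, the best constant for growing $t=N^{o(1)}$ lies between $1/6$ and $1/2$. For $t=N^a$ with $0<a<1/2$, the capacity bound and the attack differ by a factor $1-a$. Finally, the value of $\delta$ that our proof gives in Theorem~\ref{thm:main} is extremely small, so for concrete parameters Proposition~\ref{prop:general} is the usable bound. An explicit bound that interpolates between the two would be useful.

\end{document}
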